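# The Sharp Trade-off Between Quantum Memory and Sample Complexity in Purity Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum purity amplification (QPA) turns noisy copies of a $d$-dimensional state into copies of one of its eigenstates. At fixed output number and spectral gap, error $\varepsilon$ is known to cost $O(1/\varepsilon)$ samples coherently and $\Omega(d/\varepsilon)$ samples if the inputs are measured. We determine the optimal error of protocols that pass through a $q$-dimensional quantum memory and unlimited classical memory. The leading constant is exact for every $q$, spectrum, target eigenstate and output number, and the remainder is controlled at every sample size. For the principal eigenstate, even a memory of dimension $d/2$ leaves an $\Omega(d/\varepsilon)$ cost, and saves at most a factor $2+O(\sqrt\varepsilon)$ over measuring everything. We also determine the coherent and incoherent sample complexities up to explicit lower-order terms.

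---

A device that must return a quantum state can carry its data forward coherently, or it can measure them and prepare its answer from the record. Li, Theil, Harrow and Chuang [1] showed that this choice can change the sample complexity exponentially in the number of qubits. Their main example is QPA. To produce $m$ copies of the $k$-th eigenstate with spectral gap $D$, a coherent protocol needs at most $136m/(\varepsilon D^2)$ samples. An incoherent one needs at least $(1-o(1))(d-k)/(2\varepsilon)$, already for $m=1$.

This lower bound assumes that no quantum information survives between input and output. A device that stores even one qubit escapes it. Since the device may first process all its samples collectively, a small and well-chosen register might seem enough to recover much of the advantage.

The simplest version of the question is understood. One copy of an unknown pure state passes through a $q$-dimensional memory with optimal fidelity $(q+1)/(d+1)$ [5,6]. This does not tell us how far additional, noisy copies can substitute for memory.

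Even at the two extremes, the sharp constants were known only as limits for a fixed nondegenerate spectrum, with remainders depending on $d$ and the spectrum in an unspecified way [1–3]. The finite-sample bounds of Refs. [1,2,4] use coarser spectral quantities. Scharnhorst, Spilecki and Wright [4] ask whether the coherent bound holds nonasymptotically with its full dependence on the spectrum.

We resolve both issues with one formula, which interpolates between incoherent and coherent processing and has a remainder bound with a universal constant.

*QPA with bounded memory.*— Fix $d\ge2$ and a spectrum $p_1\ge\dots\ge p_d$ in which $p_k$ is simple. Other eigenvalues may repeat or vanish. Write $D_i=p_k-p_i$ and $D=\min_{i\ne k}|D_i|$.

**Definition 1** (Memory-$q$ protocol). A memory-$q$ protocol applies an arbitrary instrument to $n$ input qudits, keeps the classical outcome and a quantum system of dimension $q$, and decodes these into $m$ output qudits. Equivalently, it is a channel $\mathcal T$ with Kraus operators of rank at most $q$. Its risk is

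$$\mathcal L(\mathcal T)=\sup_\rho\Big(1-\langle\psi_k|^{\otimes m}\,\mathcal T(\rho^{\otimes n})\,|\psi_k\rangle^{\otimes m}\Big),$$

where $\rho$ ranges over states with spectrum $p$ and $\psi_k$ is the $k$-th eigenvector of $\rho$. Let $\mathcal L_q^*(n)$ be the minimal risk, and let $n_q^*(\varepsilon)$ be the least $n$ with $\mathcal L^*_q(n)\le\varepsilon$.

The incoherent and coherent protocols of Ref. [1] are the cases $q=1$ and $q=\infty$. The relevant constants are

$$A=\sum_{i\ne k}\frac{p_i}{D_i^2},\qquad B_q=\sum_{i=k+q}^{d}\frac1{D_i},\qquad C_q=A+B_q. \tag{1}$$

Empty sums are zero. Note that $C_1=\sum_{i\ne k}\max(p_i,p_k)/D_i^2\ge d-1$.

*Result 1: The trade-off.*— There is a universal constant $c$ such that, for all $d,k,p,m,n$ and $q$,

$$\boxed{\ \left|\mathcal L_q^*(n)-\frac{mC_q}{n}\right|\le c\left(\frac{mC_1}{n}\right)^{3/2}.\ } \tag{2}$$

This is our main theorem. Its two halves are Theorems S1.4 and S3.3. The lower bound allows the protocol to know the spectrum, and the protocol attaining the upper bound does not use it.

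The term $A$ is present for every protocol. Measuring adds $1/D_i$ for each eigenvalue below the target, and each additional dimension of memory removes the largest remaining term. The values $A$ and, for $m=1$, $C_1$ are the asymptotic constants found in Refs. [1–3]. The intermediate values and the uniform remainder are new.

*Result 2: The separation survives a large memory.*— If $q\le1+(d-k)/2$ and $\varepsilon$ is below a universal threshold, then

$$n_q^*(\varepsilon)=\big(1+O(\sqrt\varepsilon)\big)\frac{mC_q}{\varepsilon},\qquad C_q\ge\frac{C_1}2\ge\frac{d-1}2; \tag{3}$$

see Corollary S3.4. All implied constants in our results are universal.

For example, take one output and the principal eigenstate of an $s$-qubit system with constant gap. With $s$ qubits of memory, $O(1/\varepsilon)$ samples suffice. With $s-1$ qubits, $\Omega(2^s/\varepsilon)$ are necessary.

*Result 3: The two extremes.*— For $0<\varepsilon\le1/2$, Theorems S1.1 and S3.5 give the dimension-free estimate

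$$(1-2\varepsilon)^2\frac{mA}\varepsilon\le n_\infty^*(\varepsilon)\le\frac{mA}\varepsilon+O\!\left(\frac{m+\ln(1/\varepsilon)}{D^2}\right). \tag{4}$$

For the principal eigenstate they also give

$$n_\infty^*(\varepsilon)\le\left\lceil4m+\frac{10mA}{\varepsilon}\right\rceil,\qquad (1-2\varepsilon)^2\frac{mC_1}\varepsilon\le n_1^*(\varepsilon)\le\frac{mC_1}\varepsilon. \tag{5}$$

The first inequality in Eq. (5) answers the question of Ref. [4], whose bound has $(1-p_1)/D^2$ in place of $A$. The second replaces the coefficient $(d-1)/2$ of Ref. [1] by the optimal one. For depolarized states with $D=1/d$, that coefficient has order $md^2$.

*Method.*— The lower bound begins with a Cauchy–Schwarz form of the monotonicity of the right-logarithmic-derivative Fisher information. Its use for distillation, including measure-and-prepare distillation, is due to Marvian and coauthors [7–9]. We keep the square that this argument discards and bound it below using the kernel of each Kraus operator. This step integrates by parts over the unitary group, in the spirit of the van Trees inequality [10].

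For the upper bound, we truncate one Kraus operator of the overhang-removal channel [2] to rank $q$ and twirl it. The analysis rests on a differentiated form of the excess bound of O'Donnell and Wright [11]. Concentration comes from log-concavity, following Baslingker, Krishnapur and Madiman [12].

*Outlook.*— When $q$ is close to $d$ or larger, the leading term of Eq. (2) may dominate only at sample sizes that grow with $d$. Some such restriction is necessary. For pure inputs, $m=1$ and $q=d-1$, our protocol has risk at most $1/(n+d-1)$, although $C_q=1$. For $m\ge2$, it remains to find the least memory that gives dimension-independent sample complexity. We also have not determined whether the exponent $3/2$ is optimal.

---

# Supplemental Material

Section S1 proves the lower bounds. Section S2 collects the estimates on random Young diagrams that Section S3 uses to analyze the protocols. Throughout, $\eta=mC_1/n$.

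**Contents**

- S1. Lower bounds: A. Twirling and the two extremes; B. Bounded memory
- S2. The Schur–Weyl distribution: A. Known facts; B. Appending an eigenstate; C. Row gaps
- S3. Protocols: A. Sector-wise channels; B. Overall risk; C. The two extremes

## S1. Lower Bounds

### A. Twirling and the two extremes

Fix a protocol with Kraus operators $N_x$, and put $\Sigma=\operatorname{diag}(p)^{\otimes n}$. Let

$$K=(U^\dagger)^{\otimes m}N_xU^{\otimes n},$$

and let $\int$ denote summation over $x$ together with the Haar average over $U\in U(d)$. Then $\bar{\mathcal T}(X)=\int KXK^\dagger$ is a covariant channel.

Let $E_{ab}$ be the sum of $|a\rangle\langle b|$ over all sites of a register. For $i\ne k$, write $J_i$ for $E_{ik}$ on the inputs and $L_i$ for $E_{ik}$ on the outputs. The vectors

$$\phi_k=|k\rangle^{\otimes m},\qquad \phi_i=L_i\phi_k/\sqrt m$$

are orthonormal. Define the row vectors $K_a=\langle\phi_a|K$ and the probabilities $\sigma_a=\int K_a\Sigma K_a^\dagger$.

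The Haar-averaged risk is $\delta=1-\sigma_k$. It satisfies $\sum_{i\neq k}\sigma_i\le\delta\le\mathcal L(\mathcal T)$. Direct calculation gives

$$\begin{aligned}D_i\,\Sigma J_i&=p_i[J_i,\Sigma],&\operatorname{Tr}J_i^\dagger\Sigma J_i&=np_i,\\ D_i\,J_i\Sigma&=p_k[J_i,\Sigma],&\operatorname{Tr}J_i\Sigma J_i^\dagger&=np_k.\end{aligned}\tag{S1}$$

Covariance implies $\bar{\mathcal T}([J_i,\Sigma])=[L_i,\bar{\mathcal T}(\Sigma)]$. Hence

$$\int K_i[J_i,\Sigma]K_k^\dagger=\sqrt m\,(\sigma_k-\sigma_i)\ge\sqrt m\,(1-2\delta).\tag{S2}$$

We repeatedly use $\int K_aXK_a^\dagger\le\operatorname{Tr}X$ for $X\ge0$.

**Theorem S1.1** (Coherent and incoherent lower bounds). *For every $k$ and $0<\varepsilon\le1/2$,*

$$n_\infty^*(\varepsilon)\ge(1-2\varepsilon)^2\frac{mA}{\varepsilon},\qquad n_1^*(\varepsilon)\ge(1-2\varepsilon)^2\frac{mC_1}{\varepsilon}.$$

*Proof.* Suppose $\delta\le\varepsilon$. Cauchy–Schwarz gives $|\int K_i\Sigma J_iK_k^\dagger|^2\le\sigma_i\,np_i$. By Eqs. (S1) and (S2),

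$$\sigma_i\ge(1-2\varepsilon)^2\frac{mp_i}{nD_i^2}.$$

Summing over $i\ne k$ proves the first bound.

If $q=1$, write $K=|u\rangle\langle v|$. Then

$$|K_iJ_i\Sigma K_k^\dagger|^2=|\langle\phi_i|u\rangle|^2|\langle\phi_k|u\rangle|^2|\langle v|J_i\Sigma|v\rangle|^2\le(K_i\Sigma K_i^\dagger)(K_kJ_i\Sigma J_i^\dagger K_k^\dagger).$$

Thus $|\int K_iJ_i\Sigma K_k^\dagger|^2\le\sigma_i\,np_k$, and the bound on $\sigma_i$ also holds with $p_k$ in place of $p_i$. Take the larger bound for each $i$ and sum. ∎

### B. Bounded memory

For $i\ne k$, set $\gamma_i=\sqrt m/(nD_i)$ and $R_i=\gamma_iJ_i$, and set $R_k=I$. We compare $K$ with

$$Y=\sum_{a=1}^d|\phi_a\rangle K_kR_a^\dagger$$

in the seminorm $\|X\|_\Sigma^2=\int\operatorname{Tr}X\Sigma X^\dagger$.

**Lemma S1.2** (The discarded square). *Every protocol satisfies*

$$\|K-Y\|_\Sigma^2\le\delta-(1-4\delta)\frac{mA}n.$$

*Proof.* The $\phi_k$ components of $K$ and $Y$ agree. Expanding the rest gives

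$$\|K-Y\|_\Sigma^2=\delta-2\sum_{i\ne k}\gamma_i\operatorname{Re}\int K_i\Sigma J_iK_k^\dagger+\sum_{i\ne k}\gamma_i^2\int K_kJ_i^\dagger\Sigma J_iK_k^\dagger.$$

By Eqs. (S1) and (S2), the first sum is at least $(1-2\delta)mA/n$ and the second is at most $mA/n$. ∎

**Lemma S1.3** (Cost of the rank constraint). *Let $\beta=mB_1/n$. Every memory-$q$ protocol satisfies*

$$\|K-Y\|_\Sigma^2\ge\frac{mB_q}n-6\beta\delta-9\beta\sqrt\eta.$$

*Proof.* We may assume $k+q\le d$, since otherwise $B_q=0$. In this proof $a,b$ range over $\{k,\dots,d\}$ and $i,l$ over $\{k+1,\dots,d\}$. Thus $\gamma_i>0$ and $\sqrt m\sum_i\gamma_i=\beta$.

**(I) The kernel.** Let $\mathbb H_+=\operatorname{span}\{|k\rangle,\dots,|d\rangle\}^{\otimes m}$. Let $Q$ be the projector onto $\mathbb H_+\cap\ker K^\dagger$, which depends on $(x,U)$, and write $Q_{ab}=\langle\phi_a|Q|\phi_b\rangle$. Then $QK=0$, and $Q$ annihilates $\phi_1,\dots,\phi_{k-1}$.

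Since $K=(I-Q)K$, we have $K_k\Sigma K_k^\dagger\le(1-Q_{kk})\operatorname{Tr}K\Sigma K^\dagger$. Integrating gives

$$\int Q_{kk}\,K_k\Sigma K_k^\dagger\le\int Q_{kk}\operatorname{Tr}K\Sigma K^\dagger\le\delta.\tag{S3}$$

The range of $Q$ has codimension at most $q$ in $\mathbb H_+$, so $\sum_i(1-Q_{ii})\le q-1+Q_{kk}$. Each summand lies in $[0,1]$, and $1/D_i$ is nonincreasing in $i$. Therefore

$$\sum_i\frac{Q_{ii}}{D_i}\ge B_q-\frac{Q_{kk}}{D_{k+q}}\ge(1-Q_{kk})B_q.$$

With Eq. (S3), this yields

$$\Gamma:=\frac mn\sum_i\frac1{D_i}\int Q_{ii}\,K_k\Sigma K_k^\dagger\ge(1-2\delta)\frac{mB_q}n.\tag{S4}$$

**(II) Reordering.** Because $QK=0$,

$$\|K-Y\|_\Sigma^2\ge\|QY\|_\Sigma^2=\sum_{a,b}\int Q_{ba}\,K_kR_a^\dagger\Sigma R_bK_k^\dagger.$$

The reordered expression $\sum_{a,b}Q_{ba}K_kR_b\Sigma R_a^\dagger K_k^\dagger$ is nonnegative, since it sums the entries of the entrywise product of two positive semidefinite matrices. We subtract its integral and use

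$$R_a^\dagger\Sigma R_b-R_b\Sigma R_a^\dagger=[R_a^\dagger,\Sigma R_b]-[R_b,\Sigma R_a^\dagger]+\Sigma[R_b,R_a^\dagger].$$

Taking real parts and conjugating the contribution of the middle term gives $\|K-Y\|_\Sigma^2\ge T_1+T_2$, where

$$\begin{aligned}T_1&=\operatorname{Re}\sum_{i,b}\gamma_i\int Q_{bi}\,K_k[J_i^\dagger,\Sigma R_b+R_b\Sigma]K_k^\dagger,\\ T_2&=\operatorname{Re}\sum_{i,l}\gamma_i\gamma_l\int Q_{li}\,K_k\Sigma[J_l,J_i^\dagger]K_k^\dagger.\end{aligned}$$

**(III) Integration by parts.** Consider the trilinear form

$$\Phi(X,F,H)=\int\operatorname{Tr}(KXK^\dagger F)\operatorname{Tr}(QH).$$

The subgroup $U(d-k+1)$ acting on the letters $k,\dots,d$ preserves $\mathbb H_+$. For $V$ in this subgroup, the substitution $U\mapsto UV$ therefore replaces $Q$ by $(V^\dagger)^{\otimes m}QV^{\otimes m}$. So $\Phi$ is invariant under simultaneous conjugation of its arguments by this subgroup. Differentiating in $V$ and extending complex-linearly gives

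$$\Phi([J_i^\dagger,X],F,H)=-\Phi(X,[L_i^\dagger,F],H)-\Phi(X,F,[L_i^\dagger,H]).$$

Only measurability of $Q$ in $U$ is needed here. With $F=|\phi_k\rangle\langle\phi_k|$ and $H=|\phi_i\rangle\langle\phi_b|$, we obtain

$$\int Q_{bi}K_k[J_i^\dagger,X]K_k^\dagger=\int\Big[\sqrt m\,Q_{bi}\,K_iXK_k^\dagger+\big(\langle\phi_b|L_i^\dagger Q|\phi_i\rangle-\sqrt m\,Q_{bk}\big)K_kXK_k^\dagger\Big].\tag{S5}$$

We also need one estimate. Suppose that $\sum_l|c_l|^2\le1$ pointwise in $(x,U)$, and that fixed operators $Z_l$ satisfy $\operatorname{Tr}Z_l^\dagger\Sigma Z_l\le np_k$. By Cauchy–Schwarz,

$$\Big|\sum_l\gamma_l\int c_l\,K_a\Sigma Z_lK_b^\dagger\Big|^2\le\sigma_a\sum_l\gamma_l^2\,np_k\le\eta.\tag{S6}$$

By conjugation, the bound $\eta$ also holds with $Z_l^\dagger\Sigma$ in place of $\Sigma Z_l$. In particular, Eq. (S1) shows that it covers both $\Sigma J_l$ and $J_l\Sigma$.

**(IV) The term $T_1$.** For $b=k$, apply Eq. (S5) with $X=2\Sigma$. These terms contribute

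$$2\sqrt m\sum_i\gamma_i\operatorname{Re}\int\Big[Q_{ki}K_i\Sigma K_k^\dagger+(Q_{ii}-Q_{kk})K_k\Sigma K_k^\dagger\Big]\ge2\Gamma-4\beta\delta.$$

Here we used Eq. (S3) and $|\int Q_{ki}K_i\Sigma K_k^\dagger|\le\sqrt{\sigma_i\delta}\le\delta$, which follows from $|Q_{ki}|^2\le Q_{kk}$.

For $b=l>k$, fix $i$ and view the three coefficients in Eq. (S5) as vectors indexed by $l$. The vectors $(\sqrt m\,Q_{li})_l$ and $(\sqrt m\,Q_{lk})_l$ have norm at most $\sqrt m$. The vectors $L_i\phi_l$ are mutually orthogonal with squared norms at most $2m$, so $(\langle\phi_l|L_i^\dagger Q|\phi_i\rangle)_l$ has norm at most $\sqrt{2m}$. Apply Eq. (S6) to $\Sigma R_l$ and $R_l\Sigma$ and sum over $i$. Altogether,

$$T_1\ge2\Gamma-4\beta\delta-(4+2\sqrt2)\beta\sqrt\eta.$$

**(V) The term $T_2$.** Write

$$[J_l,J_i^\dagger]=E_{li}-\mathbf 1_{l=i}E_{kk}=Z_{li}-nD_i\mathbf 1_{l=i}.$$

The operator $Z_{li}$ is a sum of $n$ centered one-site operators, so $\operatorname{Tr}Z_{li}^\dagger\Sigma Z_{li}\le n(p_l+p_k)\le2np_k$. The scalar part contributes exactly $-\Gamma$. Equation (S6) then gives

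$$T_2\ge-\Gamma-\sqrt2\,\beta\sqrt\eta.$$

Add the bounds on $T_1$ and $T_2$, and use Eq. (S4), $B_q\le B_1$ and $4+3\sqrt2<9$. ∎

**Theorem S1.4** (Lower bound for every memory size). *For all parameters,*

$$\mathcal L_q^*(n)\ge\frac{mC_q}n-15\eta^{3/2}.$$

*Proof.* Since $mA/n+\beta=\eta$, the two lemmas give

$$\delta\ge\frac{mC_q}n-6\delta\eta-9\eta^{3/2}.$$

If $\delta\ge\eta$, the theorem is immediate from $C_q\le C_1$. Otherwise $\delta\le\min(1,\eta)\le\sqrt\eta$, and the displayed bound proves it. ∎

## S2. The Schur–Weyl Distribution

### A. Known facts

Schur sampling of $\rho^{\otimes n}$ returns a Young diagram $\lambda$ with probability $f^\lambda s_\lambda(p)$. Here $f^\lambda$ counts standard tableaux and $s_\lambda$ is the Schur polynomial.

This is also the law of the shape $\lambda(w)$ of the RSK insertion tableau $\mathsf P(w)$, where $w$ has $n$ independent letters with law $p$. The alphabet may be ordered in any way. Appending a letter to $w$ performs row insertion, and prepending one performs column insertion. Deleting every occurrence of the largest letter gives an interlacing shape [13].

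We use two results of O'Donnell and Wright [11].

- **Excess bound** (their Theorem 1.13). If $p_r>p_{r+1}$, then $\sum_{j\le r}(\mathbb E\lambda_j-np_j)$ is nondecreasing in $n$ and at most
$$\operatorname{Exc}_r(p)=\sum_{a\le r<b}\frac{p_b}{p_a-p_b}.$$
It converges to $\operatorname{Exc}_r(p)$ if the entries of $p$ are distinct. Monotonicity for repeated entries follows by continuity.
- **Row estimates** (their Theorem 1.4 and Proposition 2.2). We have $|\mathbb E\lambda_j-np_j|\le2\sqrt n$, and changing one letter of $w$ changes $\lambda_j(w)$ by at most $2$.

For $\theta\in\mathbb R_{\ge0}^d$, let $|\theta|=\sum_i\theta_i$. The Poissonized law uses $N\sim\operatorname{Poi}(|\theta|)$ letters with law $\theta/|\theta|$. Let $M_j(\theta)$ be the mean of $\lambda_j$ under this law. If $\theta'$ is obtained by setting $r$ entries of $\theta$ to zero, interlacing gives

$$M_{j+r}(\theta)\le M_j(\theta')\le M_j(\theta).\tag{S7}$$

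### B. Appending an eigenstate

On the state $\operatorname{diag}(p)^{\otimes(n-1)}\otimes|i\rangle\langle i|$, measure the diagram of the first $n-1$ sites and that of all $n$ sites. These measurements commute, and their outcomes differ by one box. Let $\pi_{n,i}(j)$ be the probability that this box lies in row $j$.

Let $\hat\lambda_j$ be the row-length observable, and define the polynomial

$$a_{n,j}(x)=\operatorname{Tr}\big[\hat\lambda_j\operatorname{diag}(x)^{\otimes n}\big]=\sum_{w\in[d]^n}\lambda_j(w)\,x_{w_1}\cdots x_{w_n}.$$

Since $\hat\lambda_j$ is permutation invariant, differentiating both expressions gives

$$n\pi_{n,i}(j)=\partial_ia_{n,j}(p)-na_{n-1,j}(p)=\mathbb E\sum_{w=uv}\big[\lambda_j(uiv)-\lambda_j(uv)\big].\tag{S8}$$

On the right, $w$ is a random word of length $n-1$ and the sum runs over its $n$ cuts. From $M_j(\theta)=e^{-|\theta|}\sum_na_{n,j}(\theta)/n!$ we also obtain

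$$|\theta|\,\partial_iM_j(\theta)=\mathbb E\big[N\pi_{N,i}(j)\big],\tag{S9}$$

with $\pi$ evaluated at the spectrum $\theta/|\theta|$.

**Lemma S2.1** (Differentiated excess bound). *If $p_r>p_{r+1}$, then for all $n\ge1$,*

$$n\sum_{j\le r}\pi_{n,i}(j)\le\sum_{l\le r}\frac{p_l}{(p_l-p_i)^2}\quad(i>r),\qquad n\sum_{j>r}\pi_{n,i}(j)\le\sum_{l>r}\frac{p_l}{(p_i-p_l)^2}\quad(i\le r).$$

*Proof.* Denote the relevant left-hand side by $u_n(p)$. We first show that it is nondecreasing in $n$.

Order the alphabet so that $i$ is largest. We claim that $\mathsf P(uiv)$ is $\mathsf P(uv)$ with one extra box containing $i$, and that the row $J(u,v)$ of this box satisfies

$$J(xu,v)\le J(u,v)\le J(u,vx)\tag{S10}$$

for every letter $x$. The description holds for empty $u,v$. Now insert $x$ into both tableaux. The two insertions agree, and the extra box stays in place, unless insertion into the smaller tableau ends by placing a letter $y$ at the position of the extra box. In that case:

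- Under row insertion, if $y=i$, the larger tableau appends it in the same row. If $y<i$, it bumps the extra $i$ to the end of the next row.
- Under column insertion, $y$ bumps the extra $i$. This letter passes through the subsequent columns that contain an $i$ and is appended to the first one that does not. Column lengths are nonincreasing, so its row index does not increase.

The claim follows by induction. By Eq. (S8), $u_n$ is the expected number of cuts with $J\le r$, or with $J>r$, respectively. By Eq. (S10), prepending a random letter cannot decrease the first count, and appending one cannot decrease the second. Thus $u_n\le u_{n+1}$.

By continuity, we may now assume that $p$ has distinct positive entries. For $x$ near $p$, put

$$F_t(x)=\sum_{j\le r}\big(M_j(tx)-tx_j\big).$$

The excess bound gives $F_t(x)\to\operatorname{Exc}_r(x)$ as $t\to\infty$. With $N\sim\operatorname{Poi}(t|x|)$, Eq. (S9) gives

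$$\pm\partial_iF_t(x)=\frac{\mathbb E\,u_N(x/|x|)}{|x|}\ge\Pr[N\ge n]\,\frac{u_n(x/|x|)}{|x|},$$

where the sign is $+$ for $i>r$ and $-$ for $i\le r$. Integrate from $p$ to $p+he_i$ and let $t\to\infty$. Then divide by $h$ and let $h\downarrow0$. We obtain $u_n(p)\le\pm\partial_i\operatorname{Exc}_r(p)$, which is the stated bound. ∎

Take $i=k$ and $r=k-1,k$, omitting $r=0$ or $r=d$. The lemma and Eq. (S9) give

$$1-\pi_{n,k}(k)\le\frac An,\qquad 1-\partial_kM_k(\theta)\le\min\Big\{1,\sum_{l\ne k}\frac{\theta_l}{(\theta_k-\theta_l)^2}\Big\}.\tag{S11}$$

The second bound holds whenever $\theta_k$ is the $k$-th largest entry of $\theta$ and is simple.

### C. Row gaps

The next argument follows the approach of Ref. [12], which proves log-concavity of Schur-measure marginals and Poisson concentration for the Charlier ensemble.

**Lemma S2.2** (Fourth moment of a row). *Under the Poissonized law, with $a=M_j(\theta)+d-j$,*

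$$\mathbb E\big(\lambda_j-M_j(\theta)\big)^4\le3a^2+a.$$

*Proof.* By continuity, assume that all $\theta_i>0$. Put $\ell_i=\lambda_i+d-i$. By the Frobenius and Weyl dimension formulas, the probability of $\lambda$ is proportional to $s_\lambda(1^d)s_\lambda(\theta)/\prod_i\ell_i!$.

Expand both Schur polynomials over Gelfand–Tsetlin patterns. List the entries of two patterns with a common top row as one integer vector $z$. Then

$$h(x):=x!\Pr[\ell_j=x]=\sum_{z:\,\ell_j(z)=x}\omega(z),$$

where $\omega$ is a product of indicators of inequalities between two coordinates and of log-concave functions of one coordinate. With $\mathbf 1$ the all-ones vector, each factor, and hence $\omega$, satisfies

$$\omega(z-\mathbf1)\,\omega(z')\le\omega\big((z\vee z')-\mathbf1\big)\,\omega(z\wedge z').$$

The four functions theorem [14] states that nonnegative functions on a finite distributive lattice with $f_1(z)f_2(z')\le f_3(z\vee z')f_4(z\wedge z')$ satisfy $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$. Apply it to $\omega(\cdot-\mathbf1)$, $\omega$, $\omega(\cdot-\mathbf1)$, $\omega$, restricted to $\ell_j=x,\ x+1,\ x+1,\ x$ respectively. Exhausting the integer lattice by finite boxes gives $h(x-1)h(x+1)\le h(x)^2$.

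The density of $\ell_j$ relative to $\operatorname{Poi}(a)$ is therefore log-concave with interval support. It is at least $1$ on an interval and less than $1$ elsewhere. The two laws have equal means, so this interval is bounded unless they coincide.

Subtract from $(x-a)^4$ an affine function so that the difference is nonpositive on the interval and nonnegative outside it. Comparing expectations shows that $\mathbb E(\ell_j-a)^4$ is at most the Poisson value $3a^2+a$. ∎

**Lemma S2.3** (Uniform row gaps). *Let $k<d$ and $\xi=\sqrt{C_1/n}\le1$. For the diagram of $n$ samples and each $l>k$,*

$$\lambda_k-\lambda_l\ge(1-2\xi)nD_l-\zeta_l,\qquad\text{where }\zeta_l\ge0\text{ and }(\mathbb E\zeta_l^4)^{1/4}\le5\sqrt{np_k}.$$

*Proof.* Write $M_j=M_j(np)$. Obtain $\theta(x)$ from $np$ by setting entries $k+1,\dots,l-1$ to zero and entry $k$ to $nx$. Equation (S7) gives

$$M_k\ge M_k(\theta(p_k)),\qquad M_l\le M_k(\theta(0))\le M_k(\theta(p_l)).$$

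For $x=p_l+sD_l$ with $0<s\le1$, every retained index $i\ne k$ satisfies $|x-p_i|\ge s|D_i|$. Hence Eq. (S11) gives

$$M_k-M_l\ge nD_l\int_0^1\big(1-\min\{1,\xi^2/s^2\}\big)\,ds\ge(1-2\xi)nD_l.$$

It therefore suffices to take $\zeta_l=(M_k-\lambda_k)_++(\lambda_l-M_l)_+$ and bound its fourth moment.

Delete the first $k-1$ letters and apply Eq. (S7) and the excess bound. For $j\ge k$, this gives

$$M_j+d-j\le np_k+\sum_{i>k}\Big(\frac{p_i}{D_i}+1\Big)=np_k+p_kB_1\le2np_k.$$

Also $np_k\ge p_kB_1\ge1$. Lemma S2.2 thus bounds the Poissonized fourth central moments by $14(np_k)^2$.

Rows only grow as letters are appended. For $N\sim\operatorname{Poi}(n)$, independent of the letters, both $\Pr[N\le n]$ and $\Pr[N\ge n]$ are at least $1/2$. Each summand of $\zeta_l$ therefore has fourth moment at most $28(np_k)^2$. Finally, $2\cdot28^{1/4}<5$. ∎

## S3. Protocols

### A. Sector-wise channels

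All our protocols are covariant, so we analyze them on $\rho=\operatorname{diag}(p)$. They begin with Schur sampling, which leaves a state $\rho_\lambda$ on the irreducible $U(d)$-module $V_\lambda$. Highest weights may have negative entries. Write $d_\lambda=\dim V_\lambda$, and let $v_\lambda$ be a unit highest-weight vector. Set

$$g_l=|\lambda_k-\lambda_l|+|k-l|,\qquad g=g_{k+1},\qquad S_q=\sum_{l=k+q}^d\frac1{g_l},$$

with $g=\infty$ if $k=d$.

If $g\le m$, the protocol outputs the maximally mixed state. Otherwise $\nu=\lambda-me_k$ is a highest weight, and there is an intertwining isometry

$$W:V_\lambda\to V_\nu\otimes\operatorname{Sym}^m(\mathbb C^d).$$

On such a sector, $\mathcal T_\lambda(X)=\operatorname{Tr}_{V_\nu}WXW^\dagger$ is the overhang-removal channel of Ref. [2]; see also Refs. [3,4].

By Pieri's rule, $V_\lambda$ occurs only once in $V_\nu\otimes(\mathbb C^d)^{\otimes m}$. Hence $W$ is a composition of $m$ one-box isometries, the first being $W_1:V_\lambda\to V_{\lambda-e_k}\otimes\mathbb C^d$.

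Let $e(\lambda)$ be the probability that $\rho_\lambda\otimes|k\rangle\langle k|$ is found outside the summand $V_{\lambda+e_k}$. By Eq. (S11),

$$\mathbb E\,e(\lambda)=1-\pi_{n+1,k}(k)\le A/n.\tag{S12}$$

**Lemma S3.1** (Sector-wise coherent risk). *If $g>m$, the infidelity of $\mathcal T_\lambda(\rho_\lambda)$ is at most $m\,e(\lambda)/(1-1/g)$.*

*Proof.* Under the subgroup $U(d-1)$ fixing $|k\rangle$, each $V_\alpha$ splits into inequivalent blocks labeled by the weights $\mu$ interlacing $\alpha$. For a unit vector $v$ in block $\mu$, the Clebsch–Gordan formula [15] gives the squared norm of the projection of $v\otimes|k\rangle$ onto $V_{\alpha+e_k}$ as

$$\chi(\alpha,\mu)=\frac{\prod_{l=1}^{d-1}(\alpha_k-\mu_l+l-k+1)}{\prod_{l\ne k}(\alpha_k-\alpha_l+l-k)}.$$

Give $\mu$ its distribution in $\rho_\lambda$. By Schur's lemma, $1-e(\lambda)=\mathbb E_\mu\chi(\lambda,\mu)$, and the qudit emitted by $W_1$ has fidelity $\mathbb E_\mu\chi(\lambda-e_k,\mu)$. The latter coefficient vanishes when block $\mu$ is absent from $V_{\lambda-e_k}$.

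Put $t_l=\lambda_l-\mu_l+1$ for $l<k$, and $t_l=\mu_{l-1}-\lambda_l$ for $l>k$. Then

$$\chi(\lambda,\mu)=\prod_{l\ne k}\Big(1-\frac{t_l}{g_l}\Big),\qquad\chi(\lambda-e_k,\mu)=\prod_{l<k}\Big(1-\frac{t_l}{g_l+1}\Big)\prod_{l>k}\Big(1-\frac{t_l}{g_l-1}\Big),$$

and all factors lie in $[0,1]$.

The function $\varphi(u)=\prod_{l\ne k}(1-ut_l/g_l)_+$ is convex, being a product of nonnegative, nonincreasing convex functions. Also $\varphi(0)=1$. For $u=1/(1-1/g)\ge1$, it follows that

$$1-\chi(\lambda-e_k,\mu)\le1-\varphi(u)\le u\big(1-\varphi(1)\big)=u\big(1-\chi(\lambda,\mu)\big).$$

Average over $\mu$. By symmetry, all $m$ outputs have the same marginal, and a union bound finishes the proof. ∎

**Lemma S3.2** (Truncation to memory $q$). *Let $g>m$ and $q\le d-k+1$. There is a covariant channel $\mathcal T_\lambda^{(q)}$ with Kraus operators of rank at most $q$ such that $\mathcal T_\lambda^{(q)}-w\mathcal T_\lambda$ is completely positive, for some $w\in[0,1]$ with*

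$$w\ge1-mS_q-(mS_1)^2.$$

*Proof.* **(I) Construction.** Let $K=(\langle v_\nu|\otimes I)W$. Let $P$ project onto $\operatorname{span}\{\phi_k,\dots,\phi_{k+q-1}\}$, with $\phi_a$ as in Section S1. Take the Kraus operators

$$\frac{\sqrt{d_\lambda}}{\|PK\|_2}\;U^{\otimes m}PK\,U_\lambda^\dagger,$$

where $U$ is Haar distributed and $U_\lambda$ is its action on $V_\lambda$. The calculation below shows that $PK\ne0$. These operators have rank at most $q$, and they define a channel by Schur's lemma.

The representation $\operatorname{Hom}(V_\lambda,\operatorname{Sym}^m\mathbb C^d)$ is multiplicity free by Pieri's rule. Twirling the Choi vector of $PK$ therefore gives a convex combination of the channels associated with its irreducible summands. The weights are the squared norms of the components of $PK/\|PK\|_2$. The summand associated with $\mathcal T_\lambda$ contains $K$, so its weight is at least

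$$w:=\frac{|\operatorname{Tr}K^\dagger PK|^2}{\|K\|_2^2\,\|PK\|_2^2}=\frac{\|PK\|_2^2}{\|K\|_2^2}.$$

**(II) Reduction to $k=1$.** If an output vector $y$ has weight $\tau$, then $K^\dagger y=W^\dagger(v_\nu\otimes y)$ has weight $\nu+\tau$. Weights of $V_\lambda$ are dominated by $\lambda$, so this vector vanishes unless $\tau_1=\dots=\tau_{k-1}=0$.

The weight spaces of $V_\lambda$ whose first $k-1$ coordinates agree with $\lambda$ form the irreducible $U(d-k+1)$-module of highest weight $(\lambda_k,\dots,\lambda_d)$. The same holds for $\nu$. By uniqueness of the intertwiner, $K$ is a nonzero multiple of the corresponding operator for these smaller modules, extended by zero. The ratio $w$ is unchanged, so we may assume $k=1$.

**(III) The norms.** Schur's lemma and Weyl's formula give

$$\|K\|_2^2=\frac{d_\lambda}{d_\nu}=\prod_{l=2}^d\frac{g_l}{g_l-m}.\tag{S13}$$

Let $\kappa_j=\|W_1^\dagger(v_{\lambda-e_1}\otimes|j\rangle)\|^2$. A tensor product of highest-weight vectors is a highest-weight vector, so $\kappa_1=\|K^\dagger\phi_1\|^2=1$. For $j\ge2$, symmetry of the outputs gives

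$$\|K^\dagger\phi_j\|^2=m\big\|W^\dagger\big(v_\nu\otimes|1\rangle^{\otimes(m-1)}\otimes|j\rangle\big)\big\|^2=m\kappa_j.$$

Restrict $W_1^\dagger$ to the $U(q)$-module generated by $v_{\lambda-e_1}$, tensored with $\mathbb C^q$. This restriction is an intertwiner onto the $U(q)$-module generated by $v_\lambda$, and it preserves the norm of the highest-weight vector. It is therefore the adjoint of the one-box isometry for $U(q)$. Applying Eq. (S13) in that setting gives

$$\sum_{j\le q}\kappa_j=\prod_{l=2}^q\frac{g_l}{g_l-1}\ge1+S_1-S_q.$$

Consequently,

$$w\ge\big(1+m(S_1-S_q)\big)\prod_{l=2}^d\Big(1-\frac m{g_l}\Big)\ge\big(1+m(S_1-S_q)\big)(1-mS_1)\ge1-mS_q-(mS_1)^2.\qquad∎$$

For $k=m=1$, the proof gives $w=\prod_{l>q}(1-1/g_l)$ exactly. On pure inputs this is $(n+q-1)/(n+d-1)$, which yields the example in the Outlook.

### B. Overall risk

**Theorem S3.3** (Upper bound for every memory size). *There is a universal constant $c$ such that, for all parameters,*

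$$\mathcal L_q^*(n)\le\frac{mC_q}n+c\,\eta^{3/2}.$$

*Proof.* Since $C_q$ is constant for $q\ge d-k+1$, assume $q\le d-k+1$. By taking $c\ge512$, we may also assume $\eta\le1/64$. Then $\xi=\sqrt{C_1/n}\le1/8$ and $m\xi^2=\eta$.

Apply $\mathcal T_\lambda^{(q)}$ after Schur sampling. By Lemmas S3.1 and S3.2, the infidelity on sector $\lambda$ is at most

$$m(1+2/g)\,e(\lambda)+mS_q+(mS_1)^2.\tag{S14}$$

This also holds when $g\le m$, because then $mS_1\ge1$. If $k=d$, Eq. (S12) finishes the proof.

For $k<d$, let $\mathsf G$ be the event that $\zeta_l\le nD_l/4$ for every $l>k$. Since $\sum_{l>k}p_k/(nD_l^2)\le\xi^2$, Lemma S2.3 and Markov's inequality give

$$\Pr[\mathsf G^c]\le20^4\sum_{l>k}\Big(\frac{p_k}{nD_l^2}\Big)^2\le20^4\xi^4.$$

On $\mathsf G$ we have $g_l\ge nD_l/2$ for all $l>k$. It follows that $1/g\le S_1\le2\xi^2$ and

$$\frac1{g_l}-\frac1{nD_l}=\frac{nD_l-g_l}{g_l\,nD_l}\le\frac{4\xi}{nD_l}+\frac{2\zeta_l}{n^2D_l^2}.$$

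Using $1/(np_k)\le\xi^2$, we obtain

$$\mathbb E[\mathbf 1_{\mathsf G}S_q]\le\frac{B_q}n+4\xi^3+\frac{10\xi^2}{\sqrt{np_k}}\le\frac{B_q}n+14\xi^3.$$

Average Eq. (S14) over $\mathsf G$, and bound the infidelity by $1$ elsewhere. The risk is at most

$$(1+4\xi^2)\frac{mA}n+\frac{mB_q}n+14m\xi^3+4\eta^2+20^4\xi^4=\frac{mC_q}n+O(\eta^{3/2}).\qquad∎$$

**Corollary S3.4** (Separation with a large memory). *There is a universal $\varepsilon_0>0$ such that Eq. (3) holds whenever $q\le1+(d-k)/2$ and $0<\varepsilon\le\varepsilon_0$.*

*Proof.* The assumption on $q$ lets us pair each $l$ with $k<l<k+q$ with a distinct index $l'\ge k+q$. For each pair,

$$\frac1{D_l}=\frac{p_l}{p_kD_l}+\frac1{p_k}\le\frac{p_l}{D_l^2}+\frac1{D_{l'}}.$$

Summing gives $C_1-C_q\le A+B_q=C_q$.

With $x=mC_q/n$, Eq. (2) now reads $\mathcal L_q^*(n)=x+O(x^{3/2})$. Evaluate this at the integers nearest to $(1\pm c'\sqrt\varepsilon)mC_q/\varepsilon$, for a sufficiently large universal $c'$. Rounding has relative size $O(\varepsilon)$ because $C_q\ge1/2$. For small $\varepsilon$, the risk is below $\varepsilon$ at the larger integer and above it at the smaller. Since $\mathcal L_q^*(n)$ is nonincreasing in $n$, the claim follows. ∎

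### C. The two extremes

**Theorem S3.5** (Coherent and incoherent upper bounds). *Let $0<\varepsilon\le1/2$.*

1. *For every $k$, $\;n_\infty^*(\varepsilon)\le mA/\varepsilon+O\big((m+\ln(1/\varepsilon))/D^2\big)$.*
2. *For $k=1$, $\;n_\infty^*(\varepsilon)\le\lceil4m+10mA/\varepsilon\rceil$.*
3. *For $k=1$, $\;\mathcal L_1^*(n)\le mC_1/(n+1)$, and hence $n_1^*(\varepsilon)\le mC_1/\varepsilon$.*

*Proof.* (1) Use the untruncated channels $\mathcal T_\lambda$. For $k=d$, the risk is at most $mA/n$.

For $k<d$, suppose that $n\ge\max\{256/D^2,\,2m/D\}$. The gap $\lambda_k-\lambda_{k+1}$ has mean at least $nD-4\sqrt n\ge3nD/4$, and changing one letter changes it by at most $4$. By McDiarmid's inequality, it is below $nD/2$ with probability at most $e^{-nD^2/128}$. Lemma S3.1 and Eq. (S12) then give

$$\mathcal L_\infty^*(n)\le\frac{mA}{n-2/D}+e^{-nD^2/128}.$$

This is at most $\varepsilon$ if, in addition,

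$$n\ge\frac{256\ln(1/\varepsilon)}{D^2}\qquad\text{and}\qquad n\ge\frac{mA}{\varepsilon(1-\varepsilon)}+\frac2D.$$

The claim follows from $1/(\varepsilon(1-\varepsilon))\le1/\varepsilon+2$ and $A\le D^{-2}$.

(2) The same protocol has risk at most $2mA/n+\Pr[g\le m]$. Given $\lambda$, the last RSK box lies in the first row with probability $f^{\lambda-e_1}/f^\lambda$, interpreted as zero if $\lambda_1=\lambda_2$. Frobenius' formula and $g_l\le\lambda_1+l-1$ for $l\ge3$ give

$$n\frac{f^{\lambda-e_1}}{f^\lambda}=(\lambda_1+d-1)\prod_{l\ge2}\Big(1-\frac1{g_l}\Big)\le(\lambda_1+1)\Big(1-\frac1g\Big)=\lambda_1-\frac{\lambda_2}g.$$

By the monotonicity in the excess bound, the left side has mean at least $np_1$. Therefore

$$\mathbb E[\lambda_2/g]\le\mathbb E\lambda_1-np_1\le\operatorname{Exc}_1(p)\le p_1A.$$

Suppose $n\ge4m+10mA/\varepsilon$. Since $A\ge(1-p_1)/p_1$, we have $m\le np_1/4$. The row $\lambda_1$ is at least the number of letters equal to $1$, so Chebyshev's inequality gives $\Pr[\lambda_1<np_1/2]\le4A/n$.

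If $\lambda_1\ge np_1/2$ and $g\le m$, then $\lambda_2/g\ge np_1/(4m)$. By Markov's inequality, this has probability at most $4mA/n$. The total risk is at most $10mA/n\le\varepsilon$.

(3) As in Ref. [1], use Keyl's measurement [16], with elements $d_\lambda U_\lambda|v_\lambda\rangle\langle v_\lambda|U_\lambda^\dagger\,dU$, and prepare $(U|1\rangle)^{\otimes m}$. The vector $v_\lambda\otimes|1\rangle$ lies in $V_{\lambda+e_1}$. If $\Pi$ projects onto that summand, Schur's lemma gives

$$\mathbb E\big[\,|\langle i|U|1\rangle|^2\ \big|\ \lambda\,\big]=\frac{d_\lambda}{d_{\lambda+e_1}}\operatorname{Tr}\big[\Pi\,(\rho_\lambda\otimes|i\rangle\langle i|)\big].$$

The dimension ratio is at most $1$. For $i\ge2$, averaging over $\lambda$ and applying Lemma S2.1 yields

$$\mathbb E\,|\langle i|U|1\rangle|^2\le\pi_{n+1,i}(1)\le\frac{p_1}{(n+1)D_i^2}.$$

Sum over $i\ge2$ and use $1-x^m\le m(1-x)$ for $0\le x\le1$. ∎
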